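\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IO}{I^{OOB}_{n,M}}
\newcommand{\IB}{I^{BC}_{n,M}}
\newcommand{\toN}{\overset{d}{\longrightarrow}\mathcal{N}(0,1)}
\newcommand{\toP}{\overset{\Pp}{\longrightarrow}}

\title{A Central Limit Theorem for the Permutation Importance Measure\\ with Large Out-of-Bag Samples}
\author{Claude}
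\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for the Random Forest Permutation Importance Measure (RFPIM) rest on its asymptotic normality. F\"oge, Schmid, Ditzhaus and Pauly proved a Central Limit Theorem for forests whose Out-of-Bag samples together contain fewer than $n^{\phi}$ points, where $\phi<1$ is a rate exponent for a single tree. This excludes every fixed subsampling fraction.

We expand the RFPIM for any number of trees and for Out-of-Bag samples of size up to order $n$. The training observations add a term to the variance, and the bias is of second order in the approximation error of the trees. In additive models this yields a necessary and sufficient condition for asymptotic normality around the theoretical importance. It raises the exponent $\phi$ to $2\phi$, and an example shows that $2\phi$ is sharp near the prescribed tree depth. We then remove the bias by a rank-based correction. For an independent feature with an additive effect of bounded variation, the corrected RFPIM is asymptotically normal at rate $\sqrt n$ without any rate assumption on the trees. This holds for consistent trees at any fixed subsampling fraction and, for bounded responses, for fully grown trees when the fraction tends to zero.
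\end{abstract}

\section{Introduction}

Random Forests \cite{breiman} are a standard tool for regression, and their theory has developed more slowly than their use. Consistency of the greedy algorithm is known for additive models \cite{scornet,klusowski}, and polynomial rates are known under the Sufficient Impurity Decrease (SID) condition \cite{chi,mazumder}. Limit distributions for forest predictions were obtained with $U$-statistics in \cite{mentch,wagerathey,peng}.

A forest also ranks its features. The Random Forest Permutation Importance Measure (RFPIM) permutes one feature within the Out-of-Bag (OOB) sample of each tree and records the average increase of the squared error. Its population counterpart $I(j)$ was studied in \cite{gregorutti}, its consistency in \cite{ramosaj,benard} and its screening properties in \cite{wang}. Confidence intervals based on a normal approximation were proposed in \cite{ishwaran}.

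The first Central Limit Theorem (CLT) for the RFPIM is due to F\"oge, Schmid, Ditzhaus and Pauly \cite[Theorem 4.3]{foege}. They assume an additive model with independent features, bounded errors, SID with constant $\lambda$, permutations without fixed points and a random number of trees with mean $M\to\infty$. Their decisive restriction concerns the size $\gamma_n$ of an OOB sample. For a fixed number of features it reads
\begin{equation}\label{eq:old}
 \frac{M\gamma_n\log^3 n}{n^{\phi(\lambda)}}\to0,
 \qquad \phi(\lambda)=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)}<1 .
\end{equation}
Under \eqref{eq:old}, most observations are never OOB for any tree. As the authors point out, the usual subsample size $0.632\,n$ is not covered. We are not aware of a later result that removes this restriction. Our contributions are the following.
\begin{enumerate}
\item We identify the bias of the RFPIM and a variance term that is invisible under \eqref{eq:old}. For additive models we obtain a necessary and sufficient condition for the CLT (Theorem~\ref{thm:main}).
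\item In the model of \cite{foege} we replace $\phi$ by $2\phi$ once $\gamma_n\ge n^\phi$. For $\phi>1/2$ this covers every fixed subsampling fraction and every number of trees. In the range \eqref{eq:old} we need neither additivity, nor independent features, nor bounded errors (Corollary~\ref{cor:cart}).
\item We show that the bias destroys the CLT beyond this range (Propositions~\ref{prop:sharp} and~\ref{prop:two}), and we remove it. The corrected RFPIM is normal around $I(j)$ at rate $\sqrt n$, in any fixed dimension and without SID (Theorems~\ref{thm:bc} and~\ref{thm:deep}).
\end{enumerate}

Several ingredients have precedents. CLTs for cross-validation around a data-dependent target are given in \cite{bayle} and, for arbitrarily many random splits and any convergent learner, in \cite{fava}. Our intermediate Theorem~\ref{thm:fitted} is of this type. That training observations contribute to the variance around a deterministic target is known from \cite{austern,oconnell}, where the target is the expected performance of the learner and stability-type conditions are imposed. Here we compute this contribution for greedy trees without any stability assumption, and we center at $I(j)$. A bias that is a product of two approximation errors is familiar from series estimators \cite{newey}. A bias-driven breakdown of normality was found for an importance measure of quantile forests in \cite{nakamura}. Our correction combines one-step debiasing \cite{chernozhukov} with the rank estimators of \cite{chatterjee,gamboa,klein}.

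Section~2 fixes the model and the forest. Section~3 relates the RFPIM to a weighted $U$-statistic, and Section~4 states the limit theorems. Section~5 contains examples and the sharpness results, and Section~6 discusses what remains open. The proofs are in the Appendix.

\section{Mathematical framework}

We consider the regression model
\[
 Y=m(\X)+\eps,\qquad \E[\eps\mid\X]=0,
\]
where $\X=(X^{(1)},\dots,X^{(p)})$ has an arbitrary distribution $\mu$ on $[0,1]^p$. The training set $\mathcal D_n$ consists of i.i.d.\ copies $\Z_1,\dots,\Z_n$ of $\Z=(\X,Y)$. Neither $p$ nor the law of $\Z$ depends on $n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\mu)$. The function $m$ is called additive if $m(\mathbf x)=\sum_l m_l(x^{(l)})$.

Fix a feature $j$, and let $\X^{(-j)}$ collect the other features. Let $\Z'$ be an independent copy of $\Z$, and let $\X^*$ be $\X$ with its $j$-th entry replaced by that of $\X'$. For a bounded function $f$ put
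\[
 h_f(\Z,\Z')=\big(Y-f(\X^*)\big)^2-\big(Y-f(\X)\big)^2,
 \qquad J(f)=\E\, h_f(\Z,\Z').
\]
The theoretical importance of \cite{gregorutti} is $I(j)=J(m)$. If $f$ is random, $J(f)$ integrates over $\Z,\Z'$ only.

\subsection{Random Forest Permutation Importance}

The forest has a deterministic number $M=M_n\ge1$ of trees, each grown on $a_n$ observations drawn without replacement. Put $\gamma_n=n-a_n$. Independently for $t=1,\dots,M$, and independently of $\mathcal D_n$, we draw
\begin{itemize}
\item a uniform subset $O_t\subset\{1,\dots,n\}$ of size $\gamma_n$, the OOB sample;
\item a permutation $\pi_t$ of $O_t$, which is uniform either among all permutations or among all derangements (permutations without fixed points);
\item a seed $\mathbf\Theta_t$, independent of $(O_t,\pi_t)$, whose law does not depend on $t$.
\end{itemize}
One measurable rule, common to all trees, maps the in-bag observations $(\Z_i)_{i\notin O_t}$ and $\mathbf\Theta_t$ to a partition of $[0,1]^p$ into at most $k_n$ axis-parallel rectangles. The rule may use the responses in any way. On a leaf $A$, the tree $T_t$ equals the mean $\bar Y_A$ of the in-bag responses in $A$, with $\bar Y_A=0$ if there are none. The RFPIM is
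\[
 \IO(j)=\frac1M\sum_{t=1}^M \widehat I_t,\qquad
 \widehat I_t=\frac1{\gamma_n}\sum_{i\in O_t}h_{T_t}(\Z_i,\Z_{\pi_t(i)}).
\]

Write $f_A=\E[f(\X)\mid\X\in A]$, with $f_A=0$ if $\mu(A)=0$. Let $\Pi_tf$ be the function that equals $f_A$ on each leaf $A$ of tree $t$. We measure approximation errors by
\[
 B_n(f,\tilde f)=\frac1M\sum_{t=1}^M\langle f-\Pi_tf,\tilde f-\Pi_t\tilde f\rangle,
 \qquad B_n(f)=B_n(f,f),
\]
and we set
\[
 N_n=\min(n,M\gamma_n),\qquad \delta_n=\frac{k_n\log^3n}{n},\qquad r_n=\E B_n(m)+\delta_n .
\]
Here $N_n$ is the effective sample size of the RFPIM. Up to a constant, $r_n$ bounds the risk of one tree (Lemma~\ref{lem:inbag}).

Our main example is the \emph{CART rule of depth $d$}, for which we take $k_n=2^d$. Let $\hat\mu$ be the empirical measure of the in-bag features. A cut $(l,b)$ divides a cell $A$ into $A_L=A\cap\{x^{(l)}\le b\}$ and $A_R=A\setminus A_L$. Its empirical and theoretical impurity decreases are, with $0/0=0$,
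\[
 \widehat\Delta(A,l,b)=\frac{\hat\mu(A_L)\hat\mu(A_R)}{\hat\mu(A)}(\bar Y_{A_L}-\bar Y_{A_R})^2,\qquad
 \Delta(A,l,b)=\frac{\mu(A_L)\mu(A_R)}{\mu(A)}(m_{A_L}-m_{A_R})^2 .
\]
On each of $d$ levels, every cell receives a fresh uniform set of $m_{try}$ candidate features and is divided by a candidate cut that maximizes $\widehat\Delta$. If the maximum is zero, the cell passes unchanged to the next level, which corresponds to $b=1$. We put $q=m_{try}/p$.

\section{$U$-statistics and permutation importance}

The Hoeffding decomposition of the kernel $h_f$ is
\[
 h_f(z,z')=J(f)+\psi_{f,1}(z)+\psi_{f,2}(z')+\bar h_f(z,z'),
\]
where $\psi_{f,1}(z)=\E h_f(z,\Z')-J(f)$ and $\psi_{f,2}(z')=\E h_f(\Z,z')-J(f)$. The function $\bar h_f$ is centered in each argument. Put $\psi_f=\psi_{f,1}+\psi_{f,2}$, and abbreviate $\psi=\psi_m$ and $\bar h=\bar h_m$. Since $h_f(z,z)=0$ and $\pi_t$ is a bijection,
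\begin{equation}\label{eq:tree}
\begin{split}
 \widehat I_t=J(T_t)&+\frac1{\gamma_n}\sum_{i\in O_t}\psi_{T_t}(\Z_i)
 +\frac1{\gamma_n}\sum_{i:\,\pi_t(i)\ne i}\bar h_{T_t}(\Z_i,\Z_{\pi_t(i)})\\
 &-\frac1{\gamma_n}\sum_{i:\,\pi_t(i)=i}\big\{J(T_t)+\psi_{T_t}(\Z_i)\big\}.
\end{split}
\end{equation}

The proof in \cite{foege} replaces $T_t$ by $m$ everywhere, at a cost of order $\|T_t-m\|$. We expand $J(T_t)$ instead. Suppose that the law of $\X^*$ has a bounded density $\rho$ with respect to $\mu$, and define
\[
 w(\X)=\rho(\X)\big\{m(\X)-\E[m(\X)\mid\X^{(-j)}]\big\},\qquad \chi(\Z)=2\eps\,w(\X).
\]
With $e=f-m$ we have
\begin{equation}\label{eq:hdiff}
 h_f-h_m=e(\X^*)^2-e(\X)^2-2\{\eps+m(\X)-m(\X^*)\}\,e(\X^*)+2\eps\, e(\X).
\end{equation}
Because $\E[m(\X)\mid\X^*]=\E[m(\X)\mid\X^{(-j)}]$, taking expectations gives
\begin{equation}\label{eq:J}
 J(f)-I(j)=2\langle w,f-m\rangle+\int(\rho-1)(f-m)^2\,d\mu .
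\end{equation}
A tree is a least squares fit on its own partition. We will deduce from this that $2\langle w,T_t-m\rangle$ is the in-bag average of $\chi$, up to terms of second order. The leading term of the RFPIM therefore has the following form.

\begin{definition}\label{def:L}
For $i\ne i'$ define the weights
\[
 v_i=\frac{\#\{t:i\in O_t\}}{M\gamma_n},\qquad
 u_i=\frac{\#\{t:i\notin O_t\}}{Ma_n},\qquad
 b_{ii'}=\frac{\#\{t:i\in O_t,\ \pi_t(i)=i'\}}{M\gamma_n}.
\]
For centered functions $f_1,f_2$ of $\Z$ let
\begin{align*}
 L_n(f_1,f_2)&=\sum_{i=1}^n\big\{v_if_1(\Z_i)+u_if_2(\Z_i)\big\}+\sum_{i\ne i'}b_{ii'}\bar h(\Z_i,\Z_{i'}),\\
 s_n^2(f_1,f_2)&=\Big(1-\frac1M\Big)\frac{\E(f_1+f_2)^2}{n}
 +\frac{\E f_1^2+\E\bar h^2}{M\gamma_n}+\frac{\E f_2^2}{Ma_n}.
\end{align*}
\end{definition}

The $v_i$ and $u_i$ are the validation and training weights of \cite{oconnell}. The statistic $L_n$ is a weighted $U$-statistic of order two, however large $\gamma_n$ is.

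\section{Asymptotic results}

\subsection{Central Limit Theorem for RFPIM}

We use the following assumptions.
\begin{enumerate}
\item[(A1)] There are $K,\sigma_0>0$ with $|m|\le K$, $\E[\exp(\eps^2/K^2)\mid\X]\le2$ and $\E[\eps^2\mid\X]\ge\sigma_0^2$.
\item[(A2)] The law of $\X^*$ has a bounded density $\rho$ with respect to $\mu$.
\item[(A3)] $\liminf a_n/n>0$, $\gamma_n\to\infty$ and $\delta_n\to0$. If the $\pi_t$ are not restricted to derangements, also $N_n/\gamma_n^2\to0$.
\end{enumerate}
Assumption (A1) admits Gaussian and heteroscedastic errors. Assumption (A2) holds with $\rho=1$ if $X^{(j)}$ is independent of $\X^{(-j)}$. It also holds if $\mu$ has a density bounded away from zero and infinity. The last part of (A3) makes the fixed points negligible, and it is automatic if $\gamma_n/\sqrt n\to\infty$. We begin with the leading term.

\begin{theorem}\label{thm:L}
Assume (A1) and (A3). Let $f_1,f_2$ be centered with finite fourth moments, $\E f_1^2>0$ and $\E(f_1+f_2)^2>0$. Then $s_n^2(f_1,f_2)\asymp1/N_n$ and $L_n(f_1,f_2)/s_n(f_1,f_2)\toN$.
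\end{theorem}

Next we center the RFPIM at the importance of the fitted trees, $J_n=M^{-1}\sum_tJ(T_t)$. If $\rho=1$, then $J$ is affine by \eqref{eq:J}, and $J_n$ is the importance of the fitted forest.

\begin{theorem}\label{thm:fitted}
Assume (A1)--(A3), $I(j)>0$ and $N_nr_n/\gamma_n\to0$. Then
\[
 \frac{\IO(j)-J_n}{s_n(\psi,0)}\toN .
\]
\end{theorem}

If $\gamma_n\asymp n$, or if $M$ is bounded, the condition on $r_n$ is just $r_n\to0$. Our main theorem concerns the deterministic target $I(j)$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $N_n(r_n/\gamma_n+\delta_n^2)\to0$.
\begin{enumerate}
\item[(i)] If $I(j)>0$ and $N_n\{B_n(m)+\delta_n\}\{B_n(m)+B_n(w)\}\toP0$, then
\begin{equation}\label{eq:clt}
 \frac{\IO(j)-I(j)}{s_n(\psi,\chi)}\toN .
\end{equation}
\item[(ii)] Let $m$ be additive and the features mutually independent. Then \eqref{eq:clt} holds for all $j$ with $I(j)>0$ if and only if $\sqrt{N_n}\,B_n(m)\toP0$.
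\end{enumerate}
\end{theorem}

To obtain explicit conditions for CART we add the SID assumption of \cite{chi}.
\begin{enumerate}
\item[(A4)] There is $\lambda\in(0,1)$ such that $\sup_{l,b}\Delta(A,l,b)\ge\lambda\int_A(m-m_A)^2d\mu$ for all rectangles $A$.
\end{enumerate}

\begin{corollary}\label{cor:cart}
Assume (A1)--(A4) and $I(j)>0$. Let the trees follow the CART rule of depth $d=d_n$ with any $m_{try}$, and put $\bar r_n=(1-q\lambda)^d+2^d\log^3n/n$. Then \eqref{eq:clt} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $N_n\bar r_n\to0$.
\item[(b)] $N_n\bar r_n(\bar r_n+1/\gamma_n)\to0$, and there is a constant $C$ such that
\begin{equation}\label{eq:dom}
 \int_A(w-w_A)^2d\mu\le C\int_A(m-m_A)^2d\mu\quad\text{for all rectangles }A.
\end{equation}
\end{enumerate}
Condition \eqref{eq:dom} holds whenever $m$ is additive and the features are mutually independent.
\end{corollary}

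To compare this with \cite{foege}, take the depth $d_n^*=\lceil\log_2n/(1-\log_2(1-q\lambda))\rceil$. Then $\bar r_n=O(n^{-\phi}\log^3n)$ with $\phi=\phi(q\lambda)$. The proof in \cite{foege} uses the rate of \cite{mazumder}, which concerns $q=1$, and in that case \eqref{eq:old} already implies (a). A random number of trees $\widehat M$, independent of everything else and with $\widehat M/M\toP1$, is covered by conditioning on $\widehat M$. In the model of \cite{foege} we may use (b). For $\gamma_n\ge n^\phi$ it only requires
\[
 \frac{\min(n,M\gamma_n)\log^6n}{n^{2\phi}}\to0 .
\]
If $q\lambda>1/2$, this holds for $a_n=\lfloor0.632\,n\rfloor$ and for every $M\ge1$.

The squared normalization in \cite{foege} is $\gamma_n^2\zeta_{1,\gamma_n}/n+\zeta_{\gamma_n}/M$. Here $\zeta_{\gamma_n}$ is the variance of $\widehat I_t$ with $m$ in place of $T_t$, and $\zeta_{1,\gamma_n}$ is the variance of its conditional mean given one OOB observation. For derangements, \eqref{eq:tree} gives $\gamma_n^2\zeta_{1,\gamma_n}=\E\psi^2$ and $\gamma_n\zeta_{\gamma_n}\to\E\psi^2+\E\bar h^2$.\footnote{The proof of Lemma A.1 in \cite{foege} displays a different limit for $\gamma_n^2\zeta_{1,\gamma_n}$, because of slips in a cross term. Only the positivity of the limit is used there.} For $M\to\infty$ that normalization is therefore equivalent to $s_n(\psi,0)$. It is equivalent to $s_n(\psi,\chi)$ when $M\gamma_n/n\to0$, but not in general (Section~\ref{sec:examples}).

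\subsection{Central Limit Theorem for a bias-corrected RFPIM}

We now remove the need for a rate. Only the feature of interest has to enter additively.
\begin{enumerate}
\item[(A5)] $X^{(j)}$ is independent of $\X^{(-j)}$, and $m(\mathbf x)=m_j(x^{(j)})+m_{-j}(\mathbf x^{(-j)})$, where $m_j$ has bounded variation.
\end{enumerate}
Under (A5) we have $w=g$ with $g=m_j-\E m_j(X^{(j)})$, and $I(j)=2\tau^2$ with $\tau^2=\E g^2$. Writing $g$ and $g'$ for the values at $X^{(j)}$ and at its copy, we get
\begin{equation}\label{eq:explicit}
 \psi=2(g^2-\tau^2)+2\eps g,\qquad \chi=2\eps g,\qquad \bar h=-2(g+\eps)g' .
\end{equation}
By \eqref{eq:J}, a tree loses the amount $I(j)-J(T_t)=2\langle g,m-T_t\rangle$ of importance. We estimate this loss from its OOB residuals.

Sort $O_t$ by $X^{(j)}$, breaking ties by index, and cut the list into consecutive blocks of prescribed sizes between $\ell_n\ge2$ and $2\ell_n$. For $i\in O_t$, let $\hat g_{t,i}$ be the mean response of the \emph{other} members of its block, minus the mean response in $O_t$. Define
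\[
 \IB(j)=\IO(j)+\frac1M\sum_{t=1}^M\widehat C_t,\qquad
 \widehat C_t=\frac2{\gamma_n}\sum_{i\in O_t}\big(Y_i-T_t(\X_i)\big)\,\hat g_{t,i}.
\]
No further model is fitted. The block length only has to satisfy
\begin{equation}\label{eq:ell}
 \ell_n\to\infty,\qquad \ell_n^2\log n/n\to0 .
\end{equation}

\begin{theorem}\label{thm:bc}
Assume (A1), (A5), \eqref{eq:ell} and $I(j)>0$. Let $a_n/n$ stay in a compact subset of $(0,1)$, and let $r_n\to0$. Then, for every sequence $M\ge1$,
\[
 \frac{\IB(j)-I(j)}{s_n(\psi+\chi,0)}\toN,\qquad s_n(\psi+\chi,0)\asymp n^{-1/2}.
\]
If $m$ is additive or satisfies (A4), then $r_n\to0$ holds for the CART rule with any $m_{try}$ and any depth $d\to\infty$ such that $2^d\log^3n/n\to0$.

If moreover $\E[\eps^2\mid\X]=\sigma^2$ is constant, then
\[
 s_n^2(\psi+\chi,0)=\Big(\frac{1-1/M}{n}+\frac1{M\gamma_n}\Big)\big(4\E g^4-4\tau^4+16\sigma^2\tau^2\big)+\frac{4\tau^2(\tau^2+\sigma^2)}{M\gamma_n}.
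\]
The limit is then unchanged if $\tau^2$, $\E g^4$ and $\sigma^2$ are replaced by the averages of $\hat g_{t,i}^2$, $\hat g_{t,i}^4$ and $(Y_i-T_t(\X_i))^2$ over all $t$ and $i\in O_t$.
\end{theorem}

This gives asymptotically exact confidence intervals for $I(j)$, of length $O_{\Pp}(n^{-1/2})$, from a single forest. Under (A5), $I(j)/2$ is an unnormalized first-order Sobol' index, and $\sqrt n$-consistent estimators of it that use no forest are known \cite{gamboa,klein}. What the forest contributes is that $m_{-j}$ does not enter the asymptotic variance.

\subsection{Fully grown trees}

Fully grown trees need not be consistent. If the subsampling fraction tends to zero, however slowly, consistency can be dropped. That small subsamples stabilize arbitrary base learners was used for a different importance measure in \cite{gan}.

\begin{theorem}\label{thm:deep}
Assume (A1), let $Y$ be bounded, and let $a_n/n\to0$ and $M\to\infty$. The partition rule is arbitrary.
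\begin{enumerate}
\item[(i)] With the deterministic functions $\bar\psi_n(z)=\E[\psi_{T_1}(z)]$,
\[
 \IO(j)-J_n=\frac1n\sum_{i=1}^n\bar\psi_n(\Z_i)+o_{\Pp}(n^{-1/2}).
\]
Hence $\sqrt n\,\{\IO(j)-J_n\}/(\E\bar\psi_n^2)^{1/2}\toN$ if $\liminf\E\bar\psi_n^2>0$. The latter holds if $X^{(j)}$ is independent of $\X^{(-j)}$ and $\liminf|\E J_n|>0$.
\item[(ii)] Assume also (A5), \eqref{eq:ell}, $I(j)>0$ and $\ell_nk_n/n\to0$. Then there is a bounded deterministic sequence $\sigma_n^2\ge8\sigma_0^2I(j)$ with $\sqrt n\,\{\IB(j)-I(j)\}/\sigma_n\toN$.
\end{enumerate}
\end{theorem}

Trees without empty leaves have at most $a_n$ leaves, so a suitable $\ell_n$ always exists for them.

\section{Examples and sharpness}

\subsection{Examples}\label{sec:examples}

\textit{The in-bag variance.} Let $\X$ be uniform, $m(\mathbf x)=2x^{(1)}$ and $\eps$ standard normal and independent of $\X$. Midpoint cuts give (A4) with $\lambda=3/4$. Take $m_{try}=p$, $d=d_n^*$, $a_n=\lfloor0.632\,n\rfloor$ and $M\to\infty$. By Corollary~\ref{cor:cart}(b) and \eqref{eq:explicit},
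\[
 \sqrt n\,\{\IO(1)-I(1)\}\overset{d}{\longrightarrow}\mathcal N(0,256/45).
\]
In contrast, $\E\psi^2=76/45$. Carrying the normalization of \cite{foege} over to this setting would give nominal $95\%$ intervals with asymptotic coverage of about $71\%$.

\textit{Interactions.} Let $\X$ be uniform and $m$ continuously differentiable. Suppose that each partial derivative vanishes either everywhere or nowhere on $[0,1]^p$, as for $(1+x^{(1)})(1+x^{(2)})$. Let $\theta$ be the longest side of a rectangle $A$ among the coordinates on which $m$ depends. Both integrals in \eqref{eq:dom} are $O(\mu(A)\theta^2)$, and halving that side gives $\Delta\ge c\,\mu(A)\theta^2$ for some $c>0$. Hence (A4) and \eqref{eq:dom} hold, and the exponent $2\phi$ applies.

\textit{Categorical features.} Let the support of $\mu$ be a finite product set, and grow each tree until every leaf contains exactly one distinct in-bag feature vector. Then $k_n$ can be taken constant, and $\E B_n(m)$ and $\E B_n(w)$ are exponentially small. Under (A1) and (A3), Theorem~\ref{thm:main}(i) applies to every $m$ with $I(j)>0$, also for dependent features.

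\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $\X$ be uniform and $m(\mathbf x)=x^{(1)}$, and assume (A1) and (A3). Use the CART rule of depth $d$, put $\beta_n=(1-3q/4)^d$, and suppose that $\delta_n=o(\beta_n)$. If $\min(M,\gamma_n,\sqrt n)\,\beta_n\to\infty$, then
\[
 \{\IO(1)-I(1)\}/s_n(\psi,\chi)\toP-\infty .
\]
\end{proposition}

Here $\bar r_n\sim\beta_n$. For $M=\gamma_n$ the threshold is therefore exact: \eqref{eq:clt} holds if $N_n\bar r_n^2\to0$, by Corollary~\ref{cor:cart}(b), and it fails if $N_n\bar r_n^2\to\infty$. The depth $d=d_n^*-\lceil4\log_2\log n\rceil$ satisfies $\delta_n=o(\beta_n)$ and $\beta_n=n^{-\phi+o(1)}$. So at this depth the exponent $2\phi$ cannot be increased.

\begin{proposition}\label{prop:two}
Let $\X$ be uniform, and let $m$ be additive with at least two non-constant, continuously differentiable components. Assume (A1), let $a_n/n$ stay in a compact subset of $(0,1)$, and let $r_n\to0$ and $k_n\log^3n=o(\sqrt n)$. Then, whatever the partition rule, \eqref{eq:clt} fails for at least one $j$ with $I(j)>0$.
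\end{proposition}

The additive polynomial in the simulations of \cite{foege} is such a function. There is no conflict with their QQ-plots, since a shift does not alter the shape of a distribution. Theorem~\ref{thm:bc} applies to all five informative features of that model.

\section{Discussion}

Two effects appear once the OOB samples are allowed to be large. The in-bag observations add the influence function $\chi$, and the partitions add the bias $-2B_n(w,m)$. In additive models with independent features this bias equals $-2B_n(m_j)$. It has the same sign for every tree, so growing more trees does not reduce it. The correction removes it and yields $\sqrt n$-inference on $I(j)$ for standard subsample sizes.

Several questions remain open. We do not treat bootstrap sampling with replacement, non-informative features, or fully grown trees on continuous features with $a_n\asymp n$. The negative results do not exclude that deeper trees restore \eqref{eq:clt}. We also do not know whether the term $1/\gamma_n$ in Corollary~\ref{cor:cart}(b) is needed for CART. Finally, we give a variance estimator only in the homoscedastic case of Theorem~\ref{thm:bc}, and we have not studied finite-sample accuracy.

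\appendix

\section{Proof of Theorem~\ref{thm:L}}

Throughout the Appendix we drop the index $n$ from $a_n,\gamma_n,k_n,\ell_n,N_n$ and $\delta_n$, and we take $n$ large. The constants $c,C>0$ may change from line to line, but depend neither on $n$ nor on $M$.

\begin{lemma}\label{lem:weights}
Assume (A3), and put $x_i=v_i-1/n$ and $c_i=u_i+v_i$. Then
\begin{enumerate}
\item[(a)] $\sum_ix_i=0$, $u_i=1/n-\gamma x_i/a$ and $\sum_ix_i^2=\frac{a}{nM\gamma}\{1+o_{\Pp}(1)\}$;
\item[(b)] $\E\sum_ic_i^2\le C/N$ and $\E\sum_ic_i^4\le C/N^3$;
\item[(c)] $\sum_{i\ne i'}b_{ii'}^2=1/(M\gamma)+o_{\Pp}(1/N)$ and $\sum_{i\ne i'}b_{ii'}b_{i'i}=o_{\Pp}(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two claims follow from $\sum_iv_i=1$ and $au_i+\gamma v_i=1$. Moreover,
\[
 (M\gamma)^2\sum_ix_i^2=\frac{M\gamma a}{n}+2\sum_{s<t}\Big(|O_s\cap O_t|-\frac{\gamma^2}n\Big).
\]
Each summand is centered given either of its two sets, so the summands are uncorrelated. Each has the hypergeometric variance $\gamma^2a^2/\{n^2(n-1)\}$. The variance of the right-hand side is thus at most $2/(n-1)$ times its squared mean.

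(b) We have $u_i\le1/a\le C/n$. The variable $M\gamma v_i$ is binomial with mean $\theta=M\gamma/n$. Its second moment is at most $\theta+\theta^2$, and its fourth moment is at most $C(\theta+\theta^4)$.

(c) Expand both sums over pairs of trees. By symmetry, $\Pp(i\in O_t,\pi_t(i)=i')\le\gamma/\{n(n-1)\}$. Pairs of distinct trees therefore contribute a nonnegative amount with mean at most $1/\{n(n-1)\}$. A tree paired with itself contributes $(M\gamma)^{-2}$ times its number of non-fixed points to the first sum. To the second sum it contributes $(M\gamma)^{-2}$ times its number of points in $2$-cycles. A uniform permutation has on average one fixed point and one point in $2$-cycles. It is a derangement with probability at least $1/3$, so a uniform derangement has on average at most three points in $2$-cycles. Both errors are therefore $O_{\Pp}(n^{-2}+M^{-1}\gamma^{-2})=o_{\Pp}(1/N)$.
\end{proof}

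\begin{proof}[Proof of Theorem~\ref{thm:L}]
The order of $s_n^2=s_n^2(f_1,f_2)$ is immediate from $a\asymp n$. For $M=1$ note that $N=\gamma$.

We use the martingale CLT of \cite[Theorem 2.3]{mcleish}. It states that the row sums of a martingale difference array $(\xi_{ni})$ converge to $\mathcal N(0,1)$ if $\max_i|\xi_{ni}|$ is bounded in $L^2$ and tends to zero in probability, and $\sum_i\xi_{ni}^2\toP1$.

Let $\mathcal F_0$ be generated by all $(O_t,\pi_t)$, and $\mathcal F_i$ by $\mathcal F_0$ and $\Z_1,\dots,\Z_i$. Then $L_n(f_1,f_2)$ is the sum of the martingale differences
\[
 D_i=v_if_1(\Z_i)+u_if_2(\Z_i)+\sum_{i'<i}\big\{b_{ii'}\bar h(\Z_i,\Z_{i'})+b_{i'i}\bar h(\Z_{i'},\Z_i)\big\}.
\]
Since $\sum_{i'}(b_{ii'}+b_{i'i})\le2v_i$, we have $\E[D_i^4\mid\mathcal F_0]\le Cc_i^4$. Hence $\E\max_iD_i^4\le CN^{-3}=o(s_n^4)$, which gives the two conditions on the maximum.

Let $Q=\sum_iD_i^2$. By orthogonality and Lemma~\ref{lem:weights}(a),
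\begin{align*}
 \E[Q\mid\mathcal F_0]={}&\frac{\E(f_1+f_2)^2}n+\E\Big(f_1-\frac\gamma af_2\Big)^2\sum_ix_i^2\\
 &+\E\bar h^2\sum_{i\ne i'}b_{ii'}^2+\E[\bar h(\Z,\Z')\bar h(\Z',\Z)]\sum_{i\ne i'}b_{ii'}b_{i'i}.
\end{align*}
We also have the identity
\[
 \frac a{n\gamma}\E\Big(f_1-\frac\gamma af_2\Big)^2=\frac{\E f_1^2}\gamma+\frac{\E f_2^2}a-\frac{\E(f_1+f_2)^2}n .
\]
So Lemma~\ref{lem:weights} gives $\E[Q\mid\mathcal F_0]=s_n^2+o_{\Pp}(1/N)$.

Now condition on $\mathcal F_0$ and replace $\Z_i$ by an independent copy. In $L^4$, this changes $D_i$ by at most $Cc_i$ and each $D_{i'}$ with $i'>i$ by at most $C(b_{ii'}+b_{i'i})$. By the Cauchy--Schwarz inequality it changes $Q$ in $L^2$ by at most $Cc_i\max_{i'}c_{i'}$. The Efron--Stein inequality and Lemma~\ref{lem:weights}(b) yield
\[
 \Var(Q\mid\mathcal F_0)\le C\max_ic_i^2\sum_ic_i^2=O_{\Pp}(N^{-5/2})=o_{\Pp}(s_n^4).
\]
Thus $Q/s_n^2\toP1$.
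\end{proof}

\section{Proofs of Theorems~\ref{thm:fitted} and~\ref{thm:main}}

In this section (A1)--(A3) are in force.

\begin{lemma}\label{lem:nondeg}
If $I(j)>0$, then $\E\psi^2>0$ and $\E(\psi+\chi)^2>0$.
\end{lemma}

\begin{proof}
Write $(E_jf)(\X)=\E[f(\X^*)\mid\X]$, which is a function of $\X^{(-j)}$. We have $h_f=2Y\{f(\X)-f(\X^*)\}+f(\X^*)^2-f(\X)^2$, and this does not depend on $Y'$. Therefore
\begin{equation}\label{eq:coef}
 \psi_f(\Z)=2\eps\,(f-E_jf)(\X)+\text{a function of }\X .
\end{equation}
It follows that $\E\psi^2\ge4\sigma_0^2\|m-E_jm\|^2$ and $\E(\psi+\chi)^2\ge4\sigma_0^2\|m-E_jm+w\|^2$.

Put $\tilde g=m-\E[m(\X)\mid\X^{(-j)}]$. If $\tilde g=0$ $\mu$-almost everywhere, then (A2) gives $m(\X^*)=m(\X)$ almost surely, and so $I(j)=0$. Hence $\|\tilde g\|>0$. Now $\langle m-E_jm,\tilde g\rangle=\|\tilde g\|^2$ and $\langle w,\tilde g\rangle=\int\rho\tilde g^2d\mu\ge0$, so both norms are positive.
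\end{proof}

The next two lemmas concern a single tree $T$ with projection $\Pi$. Let $\widehat P$ denote the average over its in-bag sample and $P$ the expectation over $\Z$. Put
\[
 \eta=\frac{\log n}n,\qquad \bar\eta=\frac{\log^3n}n,\qquad d_A=\bar Y_A-m_A,
\]
and let $\eps^*$ be the largest in-bag $|\eps_i|$. Concentration over all rectangles is a standard device for adaptive trees \cite{wagerwalther,mazumder}. We need a version that is sensitive to the variance within a cell.

\begin{lemma}\label{lem:conc}
There is an event $\Omega$, determined by the in-bag sample and with $\Pp(\Omega^c)\le n^{-4}$, on which the following holds for all rectangles $A$. For $f\in\{m,w\}$ and $\zeta\in\{1,\eps\}$,
\begin{equation}\label{eq:c1}
 \big|\widehat P[\zeta(f-f_A)\one_A]\big|\le C\Big(\eta\int_A(f-f_A)^2d\mu\Big)^{1/2}+C\eta .
\end{equation}
Moreover,
\begin{equation}\label{eq:c2}
\begin{gathered}
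 \big|\hat\mu(A)^{1/2}-\mu(A)^{1/2}\big|\le C\eta^{1/2},\qquad
 |\hat\mu(A)-\mu(A)|\,|d_A|\le C\bar\eta,\\
 \{\mu(A)+\hat\mu(A)\}(d_A^2+d_A^4)\le C\bar\eta .
\end{gathered}
\end{equation}
Finally, $\E[(1+\eps^*)^4\one_{\Omega^c}]\le C/n$.
\end{lemma}

\begin{proof}
Let $K'$ bound $1$, $|m|$ and $|w|$. For $f\in\{1,m,w\}$, $|y|\le K'$ and $\zeta\in\{1,\eps\}$ we first show
\begin{equation}\label{eq:c0}
 \big|(\widehat P-P)[\zeta(f-y)\one_A]\big|\le C\Big(\eta\int_A(f-y)^2d\mu\Big)^{1/2}+C\eta .
\end{equation}
In each coordinate take the grid formed by $0$, $1$ and the marginal quantiles of orders $1/n,\dots,(n-1)/n$. Every open slab between consecutive grid points has $\mu$-measure at most $1/n$. There are polynomially many closed rectangles with corners on the grid, and we let $y$ range over a grid of mesh $1/n$.

By (A1), $\E|\zeta(f-y)\one_A|^s\le s!\,C^{s-1}\int_A(f-y)^2d\mu$ for all integers $s\ge2$. Bernstein's inequality \cite[Theorem 2.10]{blm} and a union bound give an event $\Omega$ of probability at least $1-n^{-4}$ on which three statements hold:
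\begin{itemize}
\item \eqref{eq:c0} holds for all grid rectangles and all grid values of $y$;
\item $\widehat P[(1+|\eps|)\one_S]\le C\eta$ for every slab $S$;
\item $\eps^*\le C\sqrt{\log n}$.
\end{itemize}
Any rectangle $A$ contains a possibly empty grid rectangle $A'$ such that $A\setminus A'$ is covered by $2p$ slabs. Passing from $(A,y)$ to $A'$ and the nearest grid value $y'$ changes the left-hand side of \eqref{eq:c0} by at most $C\eta$. Also $\int_{A'}(f-y')^2d\mu\le2\int_A(f-y)^2d\mu+2n^{-2}$. This proves \eqref{eq:c0} for all $A$ and $y$, and \eqref{eq:c1} is the case $y=f_A$.

Since $\hat\mu(A)d_A=\widehat P[(\eps+m-m_A)\one_A]$, \eqref{eq:c0} also gives
\[
 |\hat\mu(A)-\mu(A)|+\hat\mu(A)|d_A|\le C\sqrt{\eta\mu(A)}+C\eta .
\]
Let $C_0$ be a large constant. If $\mu(A)\ge C_0\eta$, then $\mu(A)/2\le\hat\mu(A)\le2\mu(A)$ and $|d_A|\le C\sqrt{\eta/\mu(A)}\le C$. Otherwise $\mu(A)+\hat\mu(A)\le C\eta$ and $|d_A|\le C\sqrt{\log n}$. In both cases \eqref{eq:c2} follows. The last claim follows from the Cauchy--Schwarz inequality and $\E(\eps^*)^8\le Cn$.
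\end{proof}

\begin{lemma}\label{lem:inbag}
We have $\E\|T-\Pi m\|^2\le C\delta$ and $\E\int\{(T-m)^2+(T-m)^4\}\,d\mu\le Cr_n$. Furthermore,
\[
 \big|\langle w,T-m\rangle-\widehat P[\eps w]+\langle w-\Pi w,m-\Pi m\rangle\big|
 \le C\sqrt\delta\,\big(\|m-\Pi m\|+\|w-\Pi w\|\big)+R,
\]
where $R\ge0$ and $\E R\le C\delta$.
\end{lemma}

\begin{proof}
We have $|T|\le K+\eps^*$. By the last claim of Lemma~\ref{lem:conc}, the event $\Omega^c$ contributes at most $C/n\le C\delta$ to each expectation, so we may work on $\Omega$. All sums below run over the at most $k$ leaves.

By \eqref{eq:c2}, $\sum_A\mu(A)(d_A^2+d_A^4)\le C\delta$. Since $|m-\Pi m|\le2K$, this proves the first two claims. Orthogonality gives
\[
 \langle w,T-m\rangle=\sum_A\mu(A)w_Ad_A-\langle w-\Pi w,m-\Pi m\rangle .
\]
By \eqref{eq:c2}, replacing $\mu(A)$ by $\hat\mu(A)$ changes the sum by at most $C\delta$. Because $\bar Y_A$ is an in-bag mean,
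\[
 \sum_A\hat\mu(A)w_Ad_A=\widehat P[\eps w]-\sum_A\widehat P[\eps(w-w_A)\one_A]+\sum_Aw_A\widehat P[(m-m_A)\one_A].
\]
By \eqref{eq:c1} and the Cauchy--Schwarz inequality, the last two sums are together at most $C\sqrt{k\eta}\,(\|w-\Pi w\|+\|m-\Pi m\|)+Ck\eta$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $\iota=0$ for derangements and $\iota=1$ otherwise. Then
\begin{equation}\label{eq:oob}
 \E\big|\IO(j)-J_n-L_n(\psi,0)\big|\le C\big(\sqrt{r_n/\gamma}+\iota/\gamma\big).
\end{equation}
Moreover, $\IO(j)-I(j)=L_n(\psi,\chi)-2B_n(w,m)+R_n$, where
\begin{equation}\label{eq:rem}
 |R_n|\le\|\rho-1\|_\infty B_n(m)+C\sqrt{\delta\{B_n(m)+B_n(w)\}}+O_{\Pp}\big(\delta+\sqrt{r_n/\gamma}+\iota/\gamma\big).
\end{equation}
\end{lemma}

\begin{proof}
Given $O_t$, $\pi_t$, $\mathbf\Theta_t$ and the in-bag sample, the OOB observations are i.i.d.\ copies of $\Z$. Let $H_t$ be the integral of $(h_{T_t}-h_m)^2$ over $(\Z,\Z')$. By \eqref{eq:hdiff}, (A1), (A2) and Lemma~\ref{lem:inbag}, $\E H_t\le Cr_n$. Since $r_n$ is bounded and $\pi_t$ has on average $\iota$ fixed points, the last term of \eqref{eq:tree} has $L^1$ norm at most $C\iota/\gamma$.

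The Hoeffding decomposition is orthogonal. Hence $\psi_{T_t}-\psi$ and $\bar h_{T_t}-\bar h$ have conditional second moments at most $2H_t$ and $H_t$. Replace $T_t$ by $m$ in the second and third terms of \eqref{eq:tree}. In each of the two resulting error sums, the summands are conditionally centered and uncorrelated, except for pairs that form a $2$-cycle. So the errors have second moment at most $Cr_n/\gamma$. Averaging over $t$ with the triangle inequality proves \eqref{eq:oob}.

Now apply \eqref{eq:J} and Lemma~\ref{lem:inbag} to each $J(T_t)$, using $\|T_t-m\|^2=\|m-\Pi_tm\|^2+\|T_t-\Pi_tm\|^2$. The average over $t$ of $2\widehat P[\eps w]$ is $\sum_iu_i\chi(\Z_i)$. By Jensen's inequality, the average of $\|f-\Pi_tf\|$ is at most $B_n(f)^{1/2}$. This proves \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
The right-hand side of \eqref{eq:oob} is $o(N^{-1/2})$. Apply Theorem~\ref{thm:L} and Lemma~\ref{lem:nondeg}.
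\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By assumption, the $O_{\Pp}$ term in \eqref{eq:rem} is $o_{\Pp}(N^{-1/2})$.

(i) We have $|B_n(w,m)|\le\{B_n(w)B_n(m)\}^{1/2}$. This quantity and the first two terms of \eqref{eq:rem} are at most $C[\{B_n(m)+\delta\}\{B_n(m)+B_n(w)\}]^{1/2}=o_{\Pp}(N^{-1/2})$. Apply Theorem~\ref{thm:L} and Lemma~\ref{lem:nondeg}.

(ii) Here $\rho=1$, and $w=m_j$ up to a constant. The features remain independent conditionally on any rectangle. Hence
\begin{equation}\label{eq:add}
 B_n(w,m)=B_n(w)=B_n(m_j),\qquad \sum_{j:\,I(j)>0}B_n(m_j)=B_n(m).
\end{equation}
Sufficiency now follows from (i) and $N\delta^2\to0$.

Conversely, suppose that \eqref{eq:clt} holds for all $j$ with $I(j)>0$. Sum the expansion of Lemma~\ref{lem:expansion} over these $j$. By \eqref{eq:add} and Theorem~\ref{thm:L},
\[
 2B_n(m)\le C\sqrt{\delta B_n(m)}+O_{\Pp}(N^{-1/2})\le B_n(m)+C\delta+O_{\Pp}(N^{-1/2}).
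\]
Thus $B_n(m)=O_{\Pp}(N^{-1/2})$, and \eqref{eq:rem} gives $R_n=o_{\Pp}(N^{-1/2})$ for each such $j$.

Fix $j$, and put $\xi_n=L_n(\psi,\chi)/s_n(\psi,\chi)$ and $\theta_n=2B_n(m_j)/s_n(\psi,\chi)\ge0$. Both $\xi_n$ and $\xi_n-\theta_n$ converge to $\mathcal N(0,1)$. The nonnegative variable $\arctan\xi_n-\arctan(\xi_n-\theta_n)$ therefore has mean tending to zero. Since $\xi_n$ is tight, $\theta_n\toP0$. Summing over $j$ gives $\sqrt N B_n(m)\toP0$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:cart} and Propositions~\ref{prop:sharp} and~\ref{prop:two}}

The first part of the next lemma adapts arguments of \cite{chi,mazumder}, and the second follows \cite{klusowski}. We include a proof because our assumptions differ from theirs.

\begin{lemma}\label{lem:cart}
Assume (A1)--(A3), and use the CART rule of depth $d$. Under (A4), $r_n\le C\bar r_n$. If instead $m$ is additive and $d\to\infty$, then $r_n\to0$.
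\end{lemma}

\begin{proof}
The event $\Omega^c$ contributes at most $Cn^{-4}$ to $\E B_n(m)$. So fix an in-bag sample in $\Omega$, and let $\E'$ integrate over the seed.

The function $H(x,y)=xy/\sqrt{x^2+y^2}$ on $[0,\infty)^2$ is $1$-Lipschitz in each argument and at most $\min(x,y)$. We have
\[
 \Delta^{1/2}=H\big(\mu(A_L)^{1/2},\mu(A_R)^{1/2}\big)\,|m_{A_L}-m_{A_R}|,
\]
and the analogous formula holds for $\widehat\Delta$. Hence \eqref{eq:c2} gives $|\widehat\Delta^{1/2}-\Delta^{1/2}|\le C\bar\eta^{1/2}$ for all cells and all cuts.

Let $\Delta^*(A)=\sup_{l,b}\Delta(A,l,b)$. With probability at least $q$, a feature that maximizes $\sup_b\Delta(A,l,b)$ is a candidate. In that case the chosen cut satisfies $\Delta\ge\Delta^*(A)-C\{\bar\eta\Delta^*(A)\}^{1/2}$.

Let $V_s$ and $G_s$ be the sums of $\int_A(m-m_A)^2d\mu$ and of $\Delta^*(A)$ over the cells of level $s$. A cut lowers the first sum by exactly $\Delta\ge0$. Thus $G_s\le V_s$, and
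\begin{equation}\label{eq:rec}
 \E'V_{s+1}\le\E'V_s-q\,\E'G_s+C\big(2^s\bar\eta\,\E'G_s\big)^{1/2}.
\end{equation}

Under (A4) we have $G_s\ge\lambda V_s$. Then $y_s=(\E'V_s)^{1/2}$ satisfies $y_{s+1}\le(1-q\lambda)^{1/2}y_s+C(2^s\bar\eta)^{1/2}$. Summing the geometric series gives $y_d^2\le C\{(1-q\lambda)^d+2^d\bar\eta\}=C\bar r_n$.

Without (A4), \eqref{eq:rec} still gives $\E'V_{s+1}\le\E'V_s-\frac q2\E'G_s+C2^s\bar\eta$. So some level $s<d$ has $\E'G_s\le C/d$. Let $f=\alpha_0+\sum_\nu\alpha_\nu\one\{x^{(l_\nu)}\le b_\nu\}$ be a finite sum. Every cut satisfies $\big(\int_{A_L}(m-m_A)\,d\mu\big)^2\le\mu(A)\Delta^*(A)$. With the projection $\Pi$ of level $s$, we get
\[
 V_d\le V_s=\langle m-\Pi m,f\rangle+\langle m-\Pi m,m-f\rangle\le G_s^{1/2}\sum_\nu|\alpha_\nu|+K\|m-f\| .
\]
Hence $\limsup\E B_n(m)\le K\|m-f\|$. For additive $m$, the right-hand side can be made arbitrarily small.
\end{proof}

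\begin{proof}[Proof of Corollary~\ref{cor:cart}]
Lemma~\ref{lem:cart} gives $r_n\le C\bar r_n$ and $B_n(m)+\delta=O_{\Pp}(\bar r_n)$. In case (a) we use that $B_n(w)$ is bounded. In case (b) we use $B_n(w)\le CB_n(m)$. In both cases all conditions of Theorem~\ref{thm:main}(i) follow. For additive $m$ and independent features, the conditional variance of $m$ on a rectangle is the sum of those of its components. This gives \eqref{eq:dom} with $C=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
A cut along feature $1$ at relative position $y$ multiplies the contribution of a cell to $V_s$ by $y^3+(1-y)^3\ge1/4$. Any other cut leaves this contribution unchanged. Feature $1$ is a candidate with probability $q$, so $\bar V=\E[V_d\mid\mathcal D_n]\ge\beta_n/12$.

Given $\mathcal D_n$, the variable $B_n(m)$ is an average of $M$ i.i.d.\ variables in $[0,1]$ with mean $\bar V$. By Chebyshev's inequality,
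\[
 \Pp\{B_n(m)<\beta_n/24\}\le48/(M\beta_n)\to0 .
\]
Lemma~\ref{lem:cart} gives $r_n\le C\beta_n$. Hence $\delta$, $\sqrt{r_n/\gamma}$, $1/\gamma$ and $N^{-1/2}$ are all $o(\beta_n)$. By Lemma~\ref{lem:expansion} and Theorem~\ref{thm:L}, $\IO(1)-I(1)=-\{2+o_{\Pp}(1)\}B_n(m)$, while $s_n(\psi,\chi)=o(\beta_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Choose a box $Q$ of positive volume on which the derivatives of the two components are bounded away from zero. For a leaf $A$, let $\theta_1,\theta_2$ be the corresponding side lengths of $A\cap Q$. Then
\[
 \int_A(m-m_A)^2d\mu\ge c\,\mu(A\cap Q)(\theta_1^2+\theta_2^2)\ge c\,\mu(A\cap Q)^2 .
\]
Summing over the leaves gives $B_n(m)\ge c\,\mu(Q)^2/k$. Since $N\asymp n$, it follows that $\sqrt NB_n(m)\to\infty$. The assumptions of Theorem~\ref{thm:main} hold, and part (ii) gives the claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:bc} and~\ref{thm:deep}}

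Under (A5), write $U=X^{(j)}$ and $W=Y-\E Y-g(U)$. Then $\E[W\mid U]=0$ and $\E[W^4\mid U]\le C$. For a fixed tree $T$, let $\theta(u)=\E[(m-T)(\X)\mid U=u]$ and $\bar\theta=\E\theta(U)$. Define the centered function
\[
 \omega_T(\Z)=2\big\{(Y-T(\X))\,g(U)-\langle g,m-T\rangle+W\theta(U)-\bar\theta\,(Y-\E Y)\big\}.
\]

\begin{lemma}\label{lem:corr}
Under the assumptions of Theorem~\ref{thm:bc} or of Theorem~\ref{thm:deep}(ii),
\[
 \E\Big|\widehat C_t-\{I(j)-J(T_t)\}-\frac1\gamma\sum_{i\in O_t}\omega_{T_t}(\Z_i)\Big|=o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and let all sums run over $O$. In both settings $\gamma\asymp n$, $\E\|T-m\|^2\le C$ and $\E\|T\|_\infty\le C\sqrt{\log n}$.

Let $S_{ii'}=1/(\nu-1)$ if $i\ne i'$ lie in a common block of size $\nu$, and $S_{ii'}=0$ otherwise. The matrix $S$ is symmetric and doubly stochastic, and it is determined by the $U_i$. Its rows satisfy $\sum_{i'}S_{ii'}^2\le2/\ell$. For a function $f$ on $[0,1]$ with total variation $\mathrm{TV}(f)$, write $f_i=f(U_i)$. Since the blocks are consecutive,
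\begin{equation}\label{eq:tv}
 \sum_i|(Sf)_i-f_i|\le2\ell\,\mathrm{TV}(f).
\end{equation}
With the OOB mean response $\bar Y$ we have
\begin{equation}\label{eq:ghat}
 \hat g_i=g_i+\{(Sg)_i-g_i\}+(SW)_i-(\bar Y-\E Y).
\end{equation}
Put $\hat\eps_i=Y_i-T(\X_i)$ and $\xi_i=\hat\eps_i-\theta_i$. By \eqref{eq:J}, \eqref{eq:ghat} and the symmetry of $S$, the variable in the lemma equals $2(\Gamma_1+\Gamma_2+\Gamma_3-\Gamma_4)$, where
\begin{align*}
 \Gamma_1&=\frac1\gamma\sum_i\hat\eps_i\{(Sg)_i-g_i\},&
 \Gamma_2&=\frac1\gamma\sum_{i\ne i'}S_{ii'}\xi_iW_{i'},\\
 \Gamma_3&=\frac1\gamma\sum_iW_i\{(S\theta)_i-\theta_i\},&
 \Gamma_4&=\Big(\frac1\gamma\sum_i\hat\eps_i-\bar\theta\Big)(\bar Y-\E Y).
\end{align*}
By \eqref{eq:tv} and \eqref{eq:ell}, $\E|\Gamma_1|\le C\ell\sqrt{\log n}/\gamma=o(n^{-1/2})$. The Cauchy--Schwarz inequality gives $\E|\Gamma_4|\le C/\gamma$.

Given $O$, $T$ and the OOB values $U_i$, the pairs $(\xi_i,W_i)$ are independent and centered. Two summands of $\Gamma_2$ are therefore orthogonal unless they involve the same two indices. Hence $\E\Gamma_2^2\le C/(\ell\gamma)=o(1/n)$. In the same way,
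\[
 \E\Gamma_3^2\le C\gamma^{-2}\,\E\sum_i\{(S\theta)_i-\theta_i\}^2 .
\]
In the setting of Theorem~\ref{thm:bc}, we use that $S$ is a contraction, so the sum is at most $4\sum_i\theta_i^2$. This gives $\E\Gamma_3^2\le C\E\|T-m\|^2/\gamma=o(1/n)$.

In the setting of Theorem~\ref{thm:deep}(ii), $\theta$ is bounded. Up to a constant, it is $m_j$ minus a sum of at most $k$ bounded multiples of indicators of intervals. Thus $\mathrm{TV}(\theta)\le Ck$, and \eqref{eq:tv} gives $\E\Gamma_3^2\le C\ell k/\gamma^2=o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
The assumptions imply (A2), (A3) and $N\asymp n$. For fixed $T$, the function $\omega_T-\chi$ is centered and has second moment at most $C\|T-m\|^2$. So in Lemma~\ref{lem:corr} we may replace $\omega_{T_t}$ by $\chi$, at an $L^1$ cost of $C\sqrt{r_n/\gamma}=o(n^{-1/2})$. Average over $t$ and add \eqref{eq:oob}. The term $J_n$ cancels, and we obtain
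\[
 \IB(j)-I(j)=L_n(\psi+\chi,0)+o_{\Pp}(n^{-1/2}).
\]
Theorem~\ref{thm:L} and Lemma~\ref{lem:nondeg} give the CLT. The statement on CART follows from Lemma~\ref{lem:cart}, and the variance formula from \eqref{eq:explicit}.

By \eqref{eq:tv} and \eqref{eq:ghat},
\[
 \E\frac1\gamma\sum_i(\hat g_i-g_i)^4\le C(\ell/\gamma+\ell^{-2}+\gamma^{-2})\to0 .
\]
Also $\E\gamma^{-1}\sum_i(\hat\eps_i-\eps_i)^2\le Cr_n\to0$. For one tree, the three averages in the theorem therefore converge in $L^1$ to $\tau^2$, $\E g^4$ and $\sigma^2$. The same then holds for their means over $t$, and Slutsky's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Let $a/n\to0$ and $M\to\infty$. To every tree $T$ assign measurably a function $f_T$ with $|f_T|\le C$ and $Pf_T=0$, and put $\bar f(z)=\E f_{T_1}(z)$. Then
\[
 \frac1{M\gamma}\sum_{t=1}^M\sum_{i\in O_t}f_{T_t}(\Z_i)=\frac1n\sum_{i=1}^n\bar f(\Z_i)+o_{\Pp}(n^{-1/2}).
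\]
\end{lemma}

\begin{proof}
Let $F_t=\gamma^{-1}\sum_{i\in O_t}(f_{T_t}-\bar f)(\Z_i)$, so that $\E F_t^2\le C/\gamma$. Given $\mathcal D_n$, the $F_t$ are i.i.d. Therefore
\begin{equation}\label{eq:iid}
 \E\Big(\frac1M\sum_tF_t\Big)^2\le\frac{\E F_1^2}M+\E\big(\E[F_1\mid\mathcal D_n]\big)^2 .
\end{equation}
For a fixed set $O$, let $F^O=\E[F_1\mid\mathcal D_n,O_1=O]$. Let $F^O=\sum_{\mathcal I}F^O_{\mathcal I}$ be its orthogonal Hoeffding decomposition over the subsets $\mathcal I\subset\{1,\dots,n\}$.

The $i$-th summand of $F^O$ depends only on $\Z_i$ and on the in-bag observations. Integrating out either $\Z_i$ or all in-bag observations gives zero. Hence $F^O_{\mathcal I}=0$ unless $|\mathcal I|\ge2$ and $|\mathcal I\cap O|=1$. For fixed $\mathcal I$, this forces one of its two smallest elements to be in-bag. For a uniform set $O$ that has probability at most $2a/n$. Writing $\E_O$ for the average over $O$, the Cauchy--Schwarz inequality gives
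\[
 \E\big(\E[F_1\mid\mathcal D_n]\big)^2=\sum_{\mathcal I}\E\big(\E_OF^O_{\mathcal I}\big)^2
 \le\frac{2a}n\,\E_O\sum_{\mathcal I}\E\big(F^O_{\mathcal I}\big)^2\le\frac{2a}n\,\E F_1^2 .
\]
So \eqref{eq:iid} is $o(1/n)$. Finally, $\sum_i(v_i-1/n)\bar f(\Z_i)$ has second moment at most $C\sum_i\Var(v_i)\le C/(M\gamma)=o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
All trees are uniformly bounded, and $\gamma\sim n$.

(i) The last term of \eqref{eq:tree} is $O(1/n)$ in $L^1$. Let $F_t$ now denote the third term, so that $\E F_t^2\le C/\gamma$. Averaging $F_t$ over $\pi_t$ alone gives $\sum_{i\ne i'\in O_t}\bar h_{T_t}(\Z_i,\Z_{i'})$ divided by $\gamma^2$ or by $\gamma(\gamma-1)$. This has second moment $O(\gamma^{-2})$. By \eqref{eq:iid} and Jensen's inequality, $M^{-1}\sum_tF_t=o_{\Pp}(n^{-1/2})$. Lemma~\ref{lem:small} with $f_T=\psi_T$ gives the expansion. The $\bar\psi_n$ are uniformly bounded, so Lindeberg's theorem gives the CLT.

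If $X^{(j)}$ is independent of $\X^{(-j)}$, then $J(f)=2\langle m,f-E_jf\rangle$. Put $\bar T(\mathbf x)=\E T_1(\mathbf x)$. By \eqref{eq:coef},
\[
 \E\bar\psi_n^2\ge4\sigma_0^2\|\bar T-E_j\bar T\|^2\ge\sigma_0^2(\E J_n)^2/K^2 .
\]

(ii) Combine (i), Lemma~\ref{lem:corr} and Lemma~\ref{lem:small} with $f_T=\omega_T$. We obtain
\[
 \IB(j)-I(j)=\frac1n\sum_{i=1}^n\varphi_n(\Z_i)+o_{\Pp}(n^{-1/2}),\qquad
 \varphi_n(z)=\E[\psi_{T_1}(z)+\omega_{T_1}(z)].
\]
The functions $\varphi_n$ are centered and uniformly bounded. For fixed $T$, the function $\psi_T+\omega_T$ is affine in $\eps$, with coefficient
\[
 2\{(T-E_jT)(\X)+g(U)+\theta(U)-\bar\theta\}.
\]
We have $\E[(T-E_jT)(\X)\mid U]=g(U)-\theta(U)+\bar\theta$. So the conditional mean of the coefficient given $U$ is $4g(U)$, whatever $T$ is. By Jensen's inequality, $\sigma_n^2:=\E\varphi_n^2\ge16\sigma_0^2\tau^2=8\sigma_0^2I(j)$. Lindeberg's theorem completes the proof.
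\end{proof}

\end{document}
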